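\documentclass[preprint]{elsarticle}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A sharp threshold for the $H$-free extension complexity of matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The matching polytope of $K_n$ has exponential extension complexity. Its $H$-free extension complexity is polynomial when the set $H$, which is left to a separation oracle, consists of all the roughly $2^{n-1}$ odd set inequalities. We ask how many of these inequalities can be taken away from the oracle, and show that the answer is about the square root of their number. A formulation of size $O(n^3)$ can handle more than $2^{n/2}$ of them, but \emph{every} choice of $2^{(1/2+\varepsilon)n}$ of them requires size $2^{\Omega(n)}$. We also settle the polar question. The Birkhoff polytope has $(n/2)!$ perfect matchings as vertices, but the convex hull of \emph{every} family of $2^{\varepsilon n}(n/2)!$ perfect matchings has extension complexity $2^{\Omega(n)}$. Both thresholds are the same for semidefinite formulations.
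\end{abstract}

\begin{keyword}
Matching polytope \sep extended formulations \sep $H$-free extension complexity \sep lower bounds \sep Sauer--Shelah lemma
\end{keyword}

\maketitle

\section{Introduction}

Although one can optimize over the matching polytope in polynomial time, Rothvo{\ss} \cite{Rothvoss} proved that it is not the projection of any small linear program (LP). Avis and Tiwary \cite{AT15} responded with a model in which the work is shared. A set $H$ of valid inequalities of a polytope $Q$ is left to a separation oracle, and only the polyhedron $Q_H$ defined by the remaining facets needs an extended formulation. For matching they noted the two extremes: the formulation is small if $H$ contains all odd set inequalities, and exponential if $H$ is empty. This leaves open what happens in between. We study the following question, and its polar form, for the complete graph $K_n$ with $n$ even.

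\begin{description}
\item[Question (1):] How many odd set inequalities can remain in $Q_H$ if $Q_H$ has a small extended formulation?
\item[Question (2):] How many perfect matchings can a subpolytope of the matching polytope contain if it has a small extended formulation?
\end{description}

Each question has a natural candidate answer. Ventura and Eisenbrand \cite{VE} gave a formulation of size $O(n^3)$ for the inequalities that are tight at one perfect matching, and there are about $n2^{n/2-1}$ of these. The $(n/2)!$ perfect matchings of $K_{n/2,n/2}$ span the Birkhoff polytope, which has $O(n^2)$ facets. In both cases a fraction $2^{-n/2+o(n)}$ of the whole is captured.

The earlier lower bounds that we know of concern families with a prescribed structure. Braun and Pokutta \cite{BP} treated weakened versions of all the odd set inequalities, and a recent preprint of OpenAI \cite{OpenAI} extends their bound to semidefinite programs. Sinha \cite{Sinha} treated the odd sets of bounded size. Jia, Svensson and Yuan \cite{JSY} treated bipartite matchings with a parity constraint, and Avis and Tiwary \cite{AT17} treated classes of uniform comb inequalities for the travelling salesman problem. For an arbitrary family one can average over permutations of the vertices, but this extends a lower bound of $2^{cn}$ only to families of density above $2^{-cn}$. To reach the two candidates in this way one would need Rothvo{\ss}'s theorem with $c=1/2-o(1)$, matching the upper bound of Faenza et al.\ \cite{FFGT}. As far as we know, this is open.

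We prove that both candidates are optimal up to a factor $2^{o(n)}$, even among formulations of subexponential size. For Question (1) we show that if any $2^{n/2+k}$ odd set inequalities remain, then
\[
\xc(Q_H)\ \ge\ 2^{\Omega(k/\log(n/k))}
\]
(Theorem \ref{thm:facets}), while size $O(2^kn^3)$ is achieved for a suitable $H$ (Theorem \ref{thm:upper}). In particular, a relaxation of polynomial size implies at most $2^{n/2+O(\log^2n)}$ odd set inequalities. For Question (2) we show that any $2^{\varepsilon n}(n/2)!$ perfect matchings force size $2^{\Omega(n)}$ (Theorem \ref{thm:vertices}). It follows that $2^{n/2-o(n)}$ pieces are needed to assemble these polytopes from small formulations by intersection or by union (Theorem \ref{thm:pieces}).

The proofs use the known bounds for the complete slack matrix as a black box. The new ingredients are two extremal theorems, which find all or much of the slack matrix of a smaller complete graph inside any large family of rows or of columns. The first is an analogue of the Sauer--Shelah lemma with threshold $2^{n/2}$. The second derives the threshold $(n/2)!$ from Mantel's bound for triangle-free graphs.

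\section{Background}

We first fix notation and state the results that we use. Logarithms are to base 2, $n$ is even, and $V$ is the vertex set of $K_n$. For $U\subseteq V$, let $E(U)$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$. Matchings are identified with their incidence vectors. By Edmonds \cite{Edmonds}, the matching polytope $Q=Q_n$ of $K_n$ is described by $x\ge0$, the degree inequalities $x(\delta(v))\le1$, and the case $\rho=1$ of
\begin{equation}\label{odd}
x(E(U))\ \le\ \frac{|U|-\rho}{2},\qquad U\subseteq V,\quad |U|\text{ odd}.
\end{equation}
For $\rho=1$ these are the \emph{odd set inequalities}, and the $2^{n-1}-n$ of them with $|U|\ge3$ define distinct facets. For $\rho=0$ they follow from the other inequalities. Our lower bounds hold for every fixed $0<\rho\le1$, and all constants may depend on $\rho$. The convex hull of the perfect matchings is denoted by $P_n$.

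The \emph{extension complexity} of a convex set $R$ is the least number of inequalities in a linear system whose solution set projects onto $R$. Its \emph{semidefinite extension complexity} is the least order of a linear matrix inequality with the same property. Equations are free in both cases. The \emph{nonnegative rank} of a matrix $S$ is the least $r$ such that $S_{ij}=\langle A_i,B_j\rangle$ for nonnegative vectors $A_i,B_j$ of length $r$. The \emph{positive semidefinite rank} is defined in the same way with positive semidefinite matrices of order $r$.

Our arguments are identical in the two settings. So $\xc$ and $\rk$ may be read throughout either as the linear or as the semidefinite notions. In both readings, $\rk$ does not increase on passing to a submatrix, and it is subadditive when matrices are placed side by side. The following standard lemma is one direction of the factorization theorem \cite{Yannakakis,GPT,BPZ}.

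\begin{lemma}\label{lem:factor}
If a convex set $R$ contains the points $v_j$ and satisfies the inequalities $a_i^{T}x\le b_i$, then the matrix $S_{ij}=b_i-a_i^{T}v_j$ has $\rk S\le\xc(R)+1$.
\end{lemma}

Let $S_n$ have a row for each odd set $U\subseteq V$, a column for each perfect matching $M$, and entries
\[
S_n(U,M)=|M\cap\delta(U)|-\rho .
\]
This is twice the slack of $M$ in (\ref{odd}).

\begin{theorem}[\cite{Rothvoss,BP,OpenAI}]\label{thm:known}
There are constants $0<c\le1$ and $d_0\ge4$ such that $\rk S_d\ge2^{cd}$ for all even $d\ge d_0$.
\end{theorem}

For nonnegative rank this is due to Rothvo{\ss} when $\rho=1$ and to Braun and Pokutta when $\rho<1$. For positive semidefinite rank it is the main result of the preprint \cite{OpenAI} when $\rho<1$. The case $\rho=1$ follows, since adding a positive constant to all entries raises the rank by at most one. Only our semidefinite statements depend on \cite{OpenAI}.

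\section{Small $H$-free extensions of the matching polytope}

Let $H$ be a set of valid inequalities for $Q$. Following \cite{AT15}, $Q_H$ is the polyhedron defined by those facet inequalities of $Q$ that are not implied by $H$, and $\xc(Q_H)$ is the \emph{$H$-free extension complexity} of $Q$. We say that these facet inequalities \emph{remain}.

We start with the construction against which our lower bound should be measured. It combines copies of the formulation of Ventura and Eisenbrand \cite{VE}, which we derive from minimum cuts in the manner of Walter and Weltge \cite{WW}.

\begin{theorem}\label{thm:upper}
For $n\ge6$ and $0\le k\le n/2-2$ there is a set $H$ of odd set inequalities such that at least $2^{n/2+k}$ odd set inequalities remain and $\xc(Q_H)=O(2^kn^3)$.
\end{theorem}

\begin{proof}
Call $U$ \emph{tight} for a perfect matching $M$ if $|M\cap\delta(U)|=1$. Let $Q(M)$ be defined by nonnegativity, the degree inequalities, and the odd set inequalities of the sets that are tight for $M$.

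Give each edge $e$ capacity $x_e$, and join a new vertex $o$ to each $v\in V$ by an edge of capacity $1-x(\delta(v))$. The cut around $U\subseteq V$ has capacity $|U|-2x(E(U))$, so the odd set inequality says that this capacity is at least 1. Fix a vertex $u$ with partner $u'$ in $M$, and contract the other edges of $M$. The tight sets that contain $u$ but not $u'$ are now exactly the cuts separating $u$ from $\{u',o\}$. Their inequalities hold if and only if there is a unit flow from $u$ to $\{u',o\}$, which takes $O(n^2)$ inequalities to express. Doing this for each $u$ gives $\xc(Q(M))=O(n^3)$.

If $|U|=2a+1$ and $|V\setminus U|=2b+1$, then $U$ is tight for a uniformly random $M$ with probability
\begin{equation}\label{tight}
\frac{(2a+1)!!\,(2b+1)!!}{(2a+2b+1)!!}=\prod_{i=1}^{a}\frac{2i+1}{2b+2i+1}\ \ge\ \binom{a+b}{a}^{-1}\ \ge\ 2^{1-n/2}.
\end{equation}
Take $\lceil2^{k+2}\rceil$ independent random perfect matchings $M_i$, and put $y=2^{k+3-n/2}\le2$. Each odd set is tight for one of them with probability at least $1-e^{-y}\ge y/3$. There are at least $3\cdot2^{n-3}$ odd sets with $|U|\ge3$, so for some choice at least $2^{n/2+k}$ of these are tight for some $M_i$. Let $H$ consist of the inequalities of the others. Then $Q_H=\bigcap_iQ(M_i)$, and we concatenate the formulations.
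\end{proof}

If a point is tested against $Q_H$ first, then any odd set inequality that it still violates lies in $H$. So the algorithm of Padberg and Rao \cite{PR} can serve as the oracle.

We also record the averaging argument mentioned in the introduction. It will be the last step in the proof of Theorem \ref{thm:vertices}.

\begin{lemma}\label{lem:average}
If $S'$ consists of a fraction $p>0$ of the columns of $S_d$, then $\rk S'\ge p\cdot\rk S_d/(2d^2)$.
\end{lemma}

\begin{proof}
Apply $\lceil d^2/p\rceil\le2d^2/p$ independent random permutations of the vertices to the column set of $S'$. Each image is a submatrix of $S_d$ with the same rank as $S'$. A given perfect matching lies in no image with probability at most $e^{-d^2}$, and there are fewer than $d^d$ perfect matchings. So for some choice the images cover all columns, and subadditivity gives the claim.
\end{proof}

\section{Families of odd set inequalities}

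A set $U$ \emph{splits} a pair $p$ if $|U\cap p|=1$. For a family $\cF$ of subsets of a ground set, \emph{contracting} a pair $p$ of elements removes $p$ from the ground set and produces the family
\[
\cF/p=\{U\setminus p\ :\ U\in\cF,\ U\text{ does not split }p\}.
\]
A \emph{minor} of $\cF$ is the result of a sequence of contractions. Contraction corresponds to fixing an edge of the perfect matching and keeping only the cuts that this edge does not cross. A minor of a family of odd sets is again a family of odd sets.

We will show that every family of substantially more than $2^{n/2}$ odd sets has a large minor that consists of all odd subsets of its ground set. As in the inductive proof of the Sauer--Shelah lemma \cite{Sauer,Shelah}, either few members are merged when elements are removed, or many members can be modified locally. Here the useful local modification involves three elements and three members.

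\subsection{Finding switches}

A \emph{switch} on a 3-element set $T$ is a family $\cT$ of three subsets of $T$ whose sizes have the same parity. There are eight switches on each triple. \emph{Extracting} $\cT$ removes $T$ from the ground set and produces the family
\[
\cF:\cT=\{A\ :\ A\cap T=\emptyset,\ A\cup Y\in\cF\text{ for all }Y\in\cT\}.
\]

\begin{lemma}\label{lem:step}
Let $\cG$ be a nonempty family of subsets of an $r$-element set, where $r\ge3$, and let $t\ge4$. Then there is a pair $p$ or a switch $\cT$ such that, respectively,
\[
|\cG/p|\ \ge\ \frac12\Big(1-\frac{t}{r-1}\Big)|\cG|
\qquad\text{or}\qquad
|\cG:\cT|\ \ge\ \frac{3t^2}{64r^2}\,|\cG| .
\]
\end{lemma}

\begin{proof}
For $U\in\cG$ let $G_U$ be the graph on the ground set whose edges are the pairs $p$ with $U\triangle p\in\cG$. Let $D$ be the degree of $v$ in $G_U$, averaged over all $U\in\cG$ and all elements $v$. Together these graphs have $|\cG|rD/2$ edges.

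Suppose that $D\le t-1$. The size of $\cG/p$ is the number of members that do not split $p$, minus the number of members $U$ with $U\cap p=\emptyset$ and $U\cup p\in\cG$. We sum over $p$. Each member leaves at least $\binom r2-r^2/4=r(r-2)/4$ pairs unsplit. Each subtracted pair $(U,p)$ accounts for an edge of $G_U$ and an edge of $G_{U\cup p}$, so at most $|\cG|rD/4$ is subtracted in total. Dividing by $\binom r2$, we find a pair with
\[
|\cG/p|\ \ge\ \frac{r-2-D}{2(r-1)}\,|\cG|\ \ge\ \frac{r-1-t}{2(r-1)}\,|\cG| .
\]

Suppose now that $D>t-1$. By convexity, the graphs $G_U$ together contain at least $|\cG|rD(D-1)/2$ paths with two edges. Let $p,p'$ be such a path in $G_U$ and put $T=p\cup p'$. The intersections of $U$, $U\triangle p$ and $U\triangle p'$ with $T$ form a switch $\cT$, and $U\setminus T\in\cG:\cT$. Given $\cT$ and $U\setminus T$ there are three choices for $U$, and each determines the path. Hence
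\[
\sum_{\cT}|\cG:\cT|\ \ge\ |\cG|\,rD(D-1)/6 .
\]
There are $8\binom r3\le4r^3/3$ switches, so one of them has $|\cG:\cT|\ge|\cG|D(D-1)/(8r^2)$. Finally, $D(D-1)\ge(t-1)(t-2)\ge3t^2/8$.
\end{proof}

For families on disjoint ground sets, $\cF\times\cG$ denotes the family of all unions of a member of $\cF$ and a member of $\cG$.

\begin{lemma}\label{lem:switches}
Let $t$ be an integer with $4\le t\le n$, and let $\cF$ be a family of at least $2^{n/2}(3n/t)^{3t}$ subsets of $V$. Then $\cF$ has a minor whose ground set is a disjoint union $Z\cup T_1\cup\dots\cup T_t$ and which contains
\[
\{Z_0\}\times\cT_1\times\dots\times\cT_t ,
\]
where $Z_0\subseteq Z$ and $\cT_i$ is a switch on $T_i$.
\end{lemma}

\begin{proof}
Since $2^n\ge|\cF|\ge2^{n/2}27^t$, we have $n\ge2t+2$. Starting from $\cF$, repeatedly contract a pair or extract a switch as provided by Lemma \ref{lem:step}. Stop when $t$ switches have been extracted or fewer than $2t+2$ elements are left. For the current family $\cG$ on $r$ elements define
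\[
\Phi=\frac{|\cG|}{2^{r/2}\,r^t}.
\]

When $r\ge2t+2$ we have $1-t/(r-1)\ge r/(r+2t)$. So a contraction multiplies $\Phi$ by at least
\[
\frac{r}{r+2t}\Big(\frac r{r-2}\Big)^t\ \ge\ \frac{r}{r+2t}\Big(1+\frac{2t}{r}\Big)=1 .
\]
An extraction multiplies $\Phi$ by at least $2^{3/2}\cdot3t^2/(64n^2)\ge(t/3n)^2$. Initially $\Phi\ge(3/t)^t(3n/t)^{2t}$, so $\Phi\ge(3/t)^t$ throughout. If the number of elements fell below $2t+2$, we would have $2t-1\le r\le2t+1$ and
\[
\Phi\ \le\ 2^{r/2}/r^t\ \le\ 2^{t+1/2}/t^t\ <\ (3/t)^t .
\]
Hence the process extracts $t$ switches and ends with a nonempty family on some set $Z$. Let $Z_0$ be one of its members.

Choose any $Y_i\in\cT_i$ for $1\le i\le t$, and undo the steps in reverse order, starting from $Z_0$. To undo the extraction of $\cT_i$, add $Y_i$. To undo the contraction of $p$, add either $p$ or nothing, whichever gives a member of the preceding family. We obtain a member of $\cF$ that is the union of $Z_0$, the sets $Y_i$ and some of the contracted pairs. So contracting only these pairs in $\cF$ gives the required minor.
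\end{proof}

\subsection{Connecting the switches}

A \emph{parity family} on a nonempty set consists of all its odd subsets or of all its even subsets. We now use further contractions to turn the switches into one large parity family. The first step generalizes the familiar replacement of a vertex of degree three by a triangle.

\begin{theorem}\label{thm:minor}
Let $d$ be even with $4\le d\le n/4$, and let $\cF$ be a family of at least $2^{n/2}(n/d)^{12d}$ odd subsets of $V$. Then some minor of $\cF$ consists of all odd subsets of a $d$-element set.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:switches} with $t=4d$. Contraction preserves inclusion of families, so it is enough to contract the product given by the lemma to a parity family on $d$ elements. This family will lie in a minor of $\cF$, all of whose members are odd, and so it will equal that minor.

We regard sets as 0/1 vectors. A switch misses exactly one of the four vectors of its parity. Choose two coordinates on which the missing vector has the same value. Call them \emph{inner}, call the third coordinate \emph{outer}, and call the common value the \emph{type} of the switch. The switch allows every assignment to its inner coordinates except the one where both equal the type. The outer coordinate is then determined by parity.

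Take three switches of the same type, with parities $c_1,c_2,c_3$. Join them in a cycle by three disjoint pairs of inner coordinates, and contract these pairs. Let $y=(y_1,y_2,y_3)$ be the values on the three pairs. Then $y$ is allowed if and only if at most one of its entries equals the type. Thus exactly one of any two complementary vectors $y$ is allowed. The outer coordinates are $c_i+y_{i-1}+y_i \pmod 2$, with indices taken cyclically, and they determine $y$ up to complementation. So they take four different values, all of the same parity. We have obtained a parity family on the three outer coordinates.

Among the $4d$ switches we can form $d$ disjoint groups of three of equal type, because $(4d-4)/3\ge d$. These give $d$ parity families on three elements each. Fix one member of each unused switch, adding it to $Z_0$ and its triple to $Z$. Contract pairs inside $Z_0$ and pairs inside $Z\setminus Z_0$ until at most two elements of $Z$ are left. Each of these has a fixed value, and so carries a parity family on one element.

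Suppose that we have parity families on disjoint sets $A$ and $B$, with $|A|\ge2$, and contract a pair $\{a,b\}$ with $a\in A$ and $b\in B$ in their product. The other coordinates force the values at $a$ and $b$, and the equality of these two values is one parity condition on all the other coordinates. So the result is a parity family on $(A\cup B)\setminus\{a,b\}$.

Joining the $d$ triples in this way gives a parity family on $d+2$ elements. Joining what is left of $Z$ removes at most two of them. Since $n$ is even, the final number of elements is $d$ or $d+2$. In the second case we contract one more pair.
\end{proof}

Theorem \ref{thm:minor} is best possible apart from the constant 12. Fix a perfect matching $M$ and an odd $j\le d/2-2$, and consider the $2^{n/2}\binom{n/2}{j}$ sets that split exactly $j$ edges of $M$. In a minor on $d$ elements, the paths formed by $M$ and the contracted pairs match these $d$ elements in pairs. No member of the minor splits more than $j$ of these pairs, whereas some odd set splits at least $d/2-1$ of them.

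\subsection{The lower bound}

We can now answer Question (1).

\begin{theorem}\label{thm:facets}
There is a constant $\gamma>0$ with the following property. If $k>0$ and a convex set $R\supseteq P_n$ satisfies (\ref{odd}) for at least $2^{n/2+k}$ odd sets $U$, then
\[
\xc(R)+1\ \ge\ \gamma\,2^{\gamma k/\log(n/k)} .
\]
In particular, this holds for $R=Q_H$ whenever at least $2^{n/2+k}$ odd set inequalities remain.
\end{theorem}

\begin{proof}
Let $\cF$ be the family of these odd sets. Since $k<n/2$, we have $\lambda=\log(n/k)>1$. Let $d$ be the largest even integer that is at most $k/(128\lambda)$. If $d<d_0$ then $k/\lambda$ is bounded, and the claim is trivial for small $\gamma$. Otherwise, since $x\log(n/x)$ increases for $x\le n/e$,
\[
12d\log\frac nd\ \le\ \frac{12k}{128\lambda}\,(\lambda+7+\log\lambda)\ \le\ \frac{108}{128}\,k .
\]
So Theorem \ref{thm:minor} applies. It gives a set $W$ of $d$ vertices and a perfect matching $L$ of $V\setminus W$ with the following property. For each odd $I\subseteq W$ there is a set $U_I\in\cF$ that splits no edge of $L$ and has $U_I\cap W=I$.

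For every perfect matching $\pi$ of $W$ we have $S_n(U_I,\pi\cup L)=S_d(I,\pi)$. Thus the rows of $S_n$ indexed by $\cF$ contain $S_d$ as a submatrix. Lemma \ref{lem:factor} and Theorem \ref{thm:known} give $\xc(R)+1\ge2^{cd}\ge\frac14\,2^{ck/(128\lambda)}$.
\end{proof}

Nothing is assumed here about the structure of $H$ or the running time of its oracle. Since $\rho$ can be any positive constant, the theorem also says that a relaxation of size $2^{o(n)}$ makes almost no progress on most odd sets. For all but $2^{n/2+o(n)}$ of them, it fails to improve the trivial bound $x(E(U))\le|U|/2$ by even a fixed constant.

\section{Families of perfect matchings}

We turn to Question (2). In this section $0<\varepsilon\le1/2$ is fixed, $n=2m$ is sufficiently large in terms of all constants, and $\cM$ is a family of at least $2^{\varepsilon n}m!$ perfect matchings of $K_n$. A sequence of edges is \emph{extendable} if its entries are distinct and belong to a common member of $\cM$.

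The proof has three parts. We first show that a small part of a random member of $\cM$ behaves like a sequence of independent edges from a distribution that covers many triangles. We then use the triangles to build odd blocks of vertices, almost any two of which can be joined by a single matching edge. Finally we shrink the blocks and obtain a large part of the slack matrix of a smaller complete graph.

\subsection{Nearly independent edges}

We write $\Ent$ for Shannon entropy and $h$ for the binary entropy function. The next proof makes random variables nearly independent by conditioning on some of them, a device known as pinning or correlation rounding (see \cite{RT}). The threshold $m!$ appears because a triangle-free graph on $2\mu$ vertices has at most $\mu^2$ edges, and the product of these bounds over $\mu\le m$ is $(m!)^2$.

\begin{lemma}\label{lem:entropy}
There is a constant $\kappa>0$, depending only on $\varepsilon$, such that for every $\tau>0$ there is a constant $\beta=\beta(\varepsilon,\tau)>0$ with the following property. For $N=\lceil\beta n\rceil$ there are a probability distribution $q$ on the edges of $K_n$ and a graph $G$ on $V$ such that
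\begin{description}
\item[(a)] $G$ has at least $\kappa n^3$ triangles, and $q(e)\ge\kappa/n^2$ for every edge $e$ of $G$;
\item[(b)] $N$ independent samples from $q$ form an extendable sequence with probability at least $2^{-\tau N}$.
\end{description}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_m$ be the edges of a uniformly random member of $\cM$, in uniformly random order. Put $h_t=\Ent(e_t\mid e_1,\dots,e_{t-1})$ and $m_t=m-t+1$. The edges are exchangeable, so $h_1\ge h_2\ge\dots\ge h_m$. Given its predecessors, $e_t$ is one of $\binom{2m_t}{2}<2m_t^2$ edges. Therefore
\[
h_t-\log m_t^2\le1
\qquad\text{and}\qquad
\sum_{t=1}^m\big(h_t-\log m_t^2\big)=\log\frac{|\cM|\,m!}{(m!)^2}\ \ge\ 2\varepsilon m .
\]
It follows that at least $\varepsilon m$ indices satisfy $h_t\ge\log m_t^2+\varepsilon$. Let $J$ be the set of those among them with $m_t>\varepsilon m/2$. Then $|J|\ge\varepsilon m/2$, and the values $h_t$ for $t\in J$ lie in an interval of length $\Lambda=\log(8/\varepsilon^2)$.

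Put $\theta=\varepsilon\tau/4$, $K=\lceil\Lambda/\theta\rceil$ and $\beta=\varepsilon/(8K)$. For large $n$ we have $|J|>KN$, so $J$ contains indices $t_0<\dots<t_K$ with gaps at least $N$. For some $i$ we have $h_{t_i}-h_{t_{i+1}}\le\theta$. Put $t=t_i$ and $\mu=m_t$. Then $\mu>\varepsilon n/4$, and $h_t-h_{t+j}\le\theta$ for $0\le j<N$.

Condition on a value $z$ of $(e_1,\dots,e_{t-1})$. Let $p_z$ be the joint distribution of $e_t,\dots,e_{t+N-1}$, and let $q_z$ be their common marginal. Define
\[
\Delta_z=N\Ent(q_z)-\Ent(p_z)=\sum_y p_z(y)\log\frac{p_z(y)}{q_z^{\otimes N}(y)}\ \ge\ 0 .
\]
By the chain rule the mean of $\Delta_z$ is $\sum_{j<N}(h_t-h_{t+j})\le\theta N$. So $\Delta_z>\tau N$ with probability at most $\varepsilon/4$. The quantity $\Ent(q_z)-\log\mu^2$ is at most 1 and has mean at least $\varepsilon$, so it is at least $\varepsilon/2$ with probability at least $\varepsilon/2$. We can therefore fix $z$ so that $q=q_z$ satisfies
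\[
\Delta_z\le\tau N\qquad\text{and}\qquad\Ent(q)\ge\log\mu^2+\varepsilon/2 .
\]
By Jensen's inequality the support of $p_z$ has measure at least $2^{-\Delta_z}$ under $q^{\otimes N}$. This support consists of extendable sequences, which proves (b).

Choose $0<a\le1/4$, depending only on $\varepsilon$, with $h(2a)+2a\le\varepsilon/4$. Let $G$ consist of the edges with $q(e)\ge a/\mu^2$, and write their number as $g\mu^2$. They lie on the $2\mu$ vertices not covered by $z$, and the other edges have total probability $\sigma\le2a$. Hence
\[
\varepsilon/2\ \le\ \Ent(q)-\log\mu^2\ \le\ h(\sigma)+\sigma+(1-\sigma)\log g ,
\]
which gives $g\ge2^{\varepsilon/4}$. A graph with $v$ vertices and $f$ edges has at least $f(4f-v^2)/(3v)$ triangles \cite{MM}. So $G$ has at least $\frac23(2^{\varepsilon/4}-1)\mu^3$ triangles. Since $\varepsilon n/4<\mu\le n$, this proves (a).
\end{proof}

\subsection{Odd blocks}

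Let $b$ be odd. A \emph{link} between two sequences $B,B'\in V^b$ is a pairing of their $2b$ positions such that the two vertices in each pair are adjacent in $G$, and exactly one pair has a position in each sequence. We do not yet require the vertices to be distinct. The first step of the next proof is an instance of dependent random choice \cite{FS}.

\begin{lemma}\label{lem:blocks}
For all $0<\kappa,\zeta<1$ there are an odd integer $b$ and a constant $C$ with the following property. If a graph $G$ on $V$ has at least $\kappa n^3$ triangles, then there is a distribution $\nu$ on $V^b$ with $\nu(B)\le Cn^{-b}$ for all $B$, such that two independent samples from $\nu$ have a link with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Choose an integer $\ell$ with $(1-\kappa)^\ell\le\zeta/2$, and put $\xi=\kappa\zeta/(4\ell)$ and $b=2\ell+1$. Call an ordered pair of vertices, possibly equal, \emph{thin} if they have fewer than $\xi n$ common neighbours.

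Let $W$ be the neighbourhood of a uniformly random vertex. Let $X$ and $Y$ count the adjacent pairs and the thin pairs in $W\times W$. The mean of $X$ is at least $6\kappa n^2$ and the mean of $Y$ is at most $\xi n^2$. So we can fix $W$ with $X-\kappa Y/\xi\ge\kappa n^2$. Since $X\le|W|^2\le n^2$, we get $|W|\ge\sqrt\kappa\,n$. Moreover, a uniformly random pair in $W\times W$ is adjacent with probability at least $\kappa$ and thin with probability at most $\xi/\kappa$.

A sample $B=(u,w_1,\dots,w_\ell,v_1,\dots,v_\ell)$ from $\nu$ is generated as follows. The vertices $u,w_1,\dots,w_\ell$ are independent and uniform in $W$. Given these, the $v_i$ are independent. If $(u,w_i)$ is thin then $v_i$ is uniform in $V$, and otherwise it is a uniformly random common neighbour of $u$ and $w_i$. Every sequence has probability at most $(\sqrt\kappa\,n)^{-\ell-1}(\xi n)^{-\ell}$, which defines $C$.

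Take two independent samples $B$ and $B'$. With probability at least $1-2\ell\xi/\kappa-(1-\kappa)^\ell\ge1-\zeta$, no pair $(u,w_j)$ or $(u',w_j')$ is thin, and $w_i$ is adjacent to $w_i'$ for some $i$. In that case the pairs $w_iw_i'$, $uv_i$ and $u'v_i'$, together with $v_jw_j$ and $v_j'w_j'$ for all $j\ne i$, form a link.
\end{proof}

\subsection{The lower bound}

Let $B_1,\dots,B_d$ be disjoint odd subsets of $V$, and let $\pi$ be a perfect matching of $\{1,\dots,d\}$. A perfect matching $M$ of $K_n$ \emph{realizes} $\pi$ if, for each $ij\in\pi$, it has an edge between $B_i$ and $B_j$ and no other edge leaving either of these sets.

\begin{theorem}\label{thm:dense}
For every $0<\eta\le1$ there is a constant $\alpha=\alpha(\varepsilon,\eta)>0$ with the following property. For large $n$ there are an even $d\ge\alpha n$ and disjoint odd sets $B_1,\dots,B_d$ such that members of $\cM$ realize at least a fraction $2^{-\eta d}$ of the perfect matchings of $\{1,\dots,d\}$.
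\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma \ref{lem:entropy}, put $\zeta=1-2^{-\eta}\le1/2$, and take $b$ and $C\ge1$ from Lemma \ref{lem:blocks}. Put
\[
A=2(2b)!\,C^2\kappa^{-b},\qquad \tau=\frac{\eta}{20Ab}.
\]
With this $\tau$, Lemma \ref{lem:entropy} gives $\beta$, $N$, $q$ and $G$, and Lemma \ref{lem:blocks} then gives $\nu$. Put $L=\lfloor N/b\rfloor$ and $d=2\lfloor L/(2A)\rfloor$. For large $n$ we have $d\ge N/(2Ab)$, so we can take $\alpha=\beta/(2Ab)$.

For each pair $(B,B')$ that has a link, fix one link and an order of its $b$ edges. Let $\varphi$ be the distribution of this edge sequence when $B$ and $B'$ are independent samples from $\nu$, conditioned on having a link. An edge sequence $y$ arises from at most $(2b)!$ pairs $(B,B')$, so $\varphi(y)\le2(2b)!\,C^2n^{-2b}$. If $\varphi(y)>0$ then $y$ consists of edges of $G$, and $q^{\otimes b}(y)\ge\kappa^bn^{-2b}$. Thus $\varphi\le Aq^{\otimes b}$, and there is a distribution $\varphi'$ with
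\[
q^{\otimes b}=\frac1A\,\varphi+\Big(1-\frac1A\Big)\varphi' .
\]

We can therefore generate $Lb$ independent samples from $q$ in $L$ groups of size $b$ as follows. Mark each group independently with probability $1/A$. Draw the marked groups from $\varphi$ and the others from $\varphi'$. By Lemma \ref{lem:entropy}(b), the whole sequence is extendable with probability at least $2^{-\tau N}$. By the Chernoff bound, fewer than $d/2$ groups are marked with probability at most $e^{-L/(8A)}\le e^{-N/(16Ab)}$. For every other outcome of the marks, the first $d/2$ marked groups are independent samples from $\varphi$. Subsequences of extendable sequences are extendable. Hence, for large $n$, the concatenation of $d/2$ independent samples from $\varphi$ is extendable with probability at least
\begin{equation}\label{transfer}
2^{-\tau N}-e^{-N/(16Ab)}\ \ge\ 2^{-\tau N-1}\ \ge\ 2^{-\eta d/10-1}\ \ge\ 2^{-\eta d/2}.
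\end{equation}

Now let $B_1,\dots,B_d$ be independent samples from $\nu$, and fix a perfect matching $\pi$ of $\{1,\dots,d\}$. With probability at least $(1-\zeta)^{d/2}=2^{-\eta d/2}$, all pairs $(B_i,B_j)$ with $ij\in\pi$ and $i<j$ have links. Conditioned on this event, the chosen links are independent samples from $\varphi$. By (\ref{transfer}), the probability that all the links exist and together form an extendable sequence is at least $2^{-\eta d}$.

When this happens, the $bd/2$ edges of the links are distinct edges of some $M\in\cM$. So the $bd$ entries of $B_1,\dots,B_d$ are distinct, the $B_i$ are disjoint sets of odd size $b$, and $M$ realizes $\pi$. Averaging over $\pi$ shows that for some outcome $B_1,\dots,B_d$ this holds for at least a fraction $2^{-\eta d}$ of all $\pi$.
\end{proof}

\begin{theorem}\label{thm:vertices}
For every $\varepsilon>0$ there is a constant $\gamma>0$ such that the following holds for large even $n$. If a convex set $R$ contains at least $2^{\varepsilon n}(n/2)!$ perfect matchings of $K_n$ and satisfies (\ref{odd}) for all odd sets, then $\xc(R)\ge2^{\gamma n}$. In particular, this holds for the convex hull of any family of that many perfect matchings.
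\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1/2$. Let $\cM$ be the family of perfect matchings in $R$, and apply Theorem \ref{thm:dense} with $\eta=c/2$. For odd $I\subseteq\{1,\dots,d\}$ the set $U_I=\bigcup_{i\in I}B_i$ is odd, and if $M$ realizes $\pi$ then $S_n(U_I,M)=S_d(I,\pi)$. So the columns of $S_n$ indexed by $\cM$ contain a submatrix that consists of at least a fraction $2^{-cd/2}$ of the columns of $S_d$. By Lemma \ref{lem:average} and Theorem \ref{thm:known}, its rank is at least $2^{cd/2}/(2d^2)$. Since $d\ge\alpha n$, Lemma \ref{lem:factor} gives the claim.
\end{proof}

The Birkhoff polytope shows that $\varepsilon$ cannot be replaced by 0.

The proof also gives a result on $H$-free extension complexity. Consider the antiblocker of $Q_n$, whose facets are $y\ge0$ and $y(M)\le1$ for each perfect matching $M$. For odd $|U|\ge3$ it contains the incidence vector of $E(U)$ scaled by $2/(|U|-1)$. The slack of this point in $y(M)\le1$ is $(|M\cap\delta(U)|-1)/(|U|-1)$. By the same rank bound, the $H$-free extension complexity of the antiblocker is $2^{\Omega(n)}$ whenever $2^{\varepsilon n}(n/2)!$ of the inequalities $y(M)\le1$ remain.

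\section{Unions and intersections}

Two basic ways of building a formulation from smaller ones are intersection and the convex hull of a union; both appear as lemmas in \cite{AT15}. Our results determine, up to a factor $2^{o(n)}$, how many pieces each of them needs for matching.

\begin{theorem}\label{thm:pieces}
For every $\varepsilon>0$ there is a constant $\gamma>0$ such that the following holds for large even $n$. Let $R_1,\dots,R_t$ be convex sets with $\xc(R_i)\le2^{\gamma n}$. If
\[
Q_n=R_1\cap\dots\cap R_t\qquad\text{or}\qquad P_n=\conv(R_1\cup\dots\cup R_t),
\]
then $t\ge2^{(1/2-\varepsilon)n}$. In both cases $n^22^{n/2}$ polytopes of extension complexity $O(n^3)$ suffice.
\end{theorem}

\begin{proof}
Take $\rho=1$. In the first case, each facet inequality of $Q_n$ is valid for some $R_i$. Otherwise every $R_i$ would contain $Q_n$ and a point beyond the facet. A point in the relative interior of the facet would then be interior to every $R_i$, and so to $Q_n$. For small $\gamma$, Theorem \ref{thm:facets} shows that each $R_i$ satisfies fewer than $2^{(1+\varepsilon)n/2}$ of the $2^{n-1}-n$ facet-defining odd set inequalities. This gives the bound on $t$.

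In the second case, each perfect matching lies in some $R_i$, because it is a vertex of $P_n$. There are $(n/2)!\binom{n}{n/2}2^{-n/2}\ge(n/2)!\,2^{n/2}/(n+1)$ perfect matchings. For small $\gamma$, Theorem \ref{thm:vertices} shows that each $R_i$ contains fewer than $2^{\varepsilon n/2}(n/2)!$ of them, and the bound follows again.

By (\ref{tight}) and the union bound, there are $n2^{n/2}$ perfect matchings $M$ such that every odd set is tight for one of them. The corresponding polytopes $Q(M)$ intersect in $Q_n$. For the union we use the construction of \cite{FFGT}. All edges of a given perfect matching cross a random balanced bipartition with probability at least $2^{-n/2}$. So the Birkhoff polytopes of some $n^22^{n/2}$ bipartitions cover all perfect matchings.
\end{proof}

\section{Concluding remarks}

We have determined how the work must be divided when matching is solved by a small extended formulation together with an oracle. The formulation can take over a fraction $2^{-n/2+o(n)}$ of the odd set inequalities and no more. The same fraction limits the number of perfect matchings that it can contain while staying inside the matching polytope. Semidefinite formulations do no better in either respect.

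The two results cannot be combined by thinning rows and columns at the same time. Fix an edge $uv$, and keep the odd sets that contain $u$ but not $v$ and the perfect matchings that contain $uv$. This leaves a quarter of the rows and a fraction $1/(n-1)$ of the columns of $S_n$. The entries are $(1-\rho)+|(M\setminus\{uv\})\cap\delta(U)|$, so the nonnegative rank is $O(n^2)$.

Our bounds do not determine the lower order terms. Theorems \ref{thm:upper} and \ref{thm:facets} differ by a factor $\log(n/k)$ in the exponent. Thus we do not know whether a relaxation of polynomial size can imply $2^{n/2}n^{\omega(1)}$ odd set inequalities. Since Theorem \ref{thm:minor} is tight, complete minors alone will not decide this. In the polar setting it would be interesting to know whether $(n/2)!\,n^{\omega(1)}$ perfect matchings already force super-polynomial extension complexity.

\end{document}
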